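\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\etr}{\operatorname{etr}}
\newcommand{\gm}{\mathbin{\#}}
\newcommand{\Bes}{{}_0F_1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}

\begin{document}
\begin{frontmatter}
\title{Admissible Regularization of Covariance Eigenvalues\\
Using a Bessel Inverse Wishart Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many covariance estimators apply one fixed positive function to every
eigenvalue of the empirical covariance matrix. We find all continuous functions
for which the result is admissible under quadratic loss, whenever the dimension
and the sample size are at least two. They are the geometric means of two
linear functions, subject to a sharp bound on the slope. In particular,
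strictly convex regularization is never admissible, and the power inverse
Wishart maximum a posteriori estimator is admissible only when the power is
one. To show that the geometric means are admissible, we construct a prior
whose posterior mean is exactly the matrix geometric mean of two inverse
Wishart estimators. Their scale matrices need not commute.
\end{abstract}
\end{frontmatter}

\section{Introduction}

When observations are scarce, the empirical covariance matrix has to be
regularized, and the cheapest remedy is to pass its eigenvalues through a fixed
function. Nielsen and Sporring \cite{NS} obtained a family of such functions
as maximum a posteriori (MAP) estimators under power inverse Wishart priors.
These have a positive floor and shrink large eigenvalues, and apart from the
linear inverse Wishart rule they are strictly convex. The simulations in
\cite{NS} sometimes favour the convex rule and sometimes the linear one. This
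leaves a basic question: which regularization functions give estimators that
cannot be uniformly improved?

Let $X$ be a $p\times n$ matrix with independent $N(0,\Sigma)$ columns, where
$\Sigma$ is an arbitrary positive definite matrix, and put $W=XX^\top=nS$.
Given a positive definite $\Psi$ and a continuous function
$f:[0,\infty)\to(0,\infty)$, consider
\begin{equation}\label{eq:rule}
 \hat\Sigma_f=\Psi^{1/2}f\big(\Psi^{-1/2}W\Psi^{-1/2}\big)\Psi^{1/2}.
\end{equation}
As in \cite{NS}, the risk is
$\cR(\Sigma,\hat\Sigma)=E_\Sigma\tr(\hat\Sigma-\Sigma)^2$. An estimator is
\emph{admissible} if no estimator, of whatever form, has a risk that is nowhere
larger and somewhere smaller. We prove that for all $n,p\ge2$, including
$n<p$, the estimator \eqref{eq:rule} is admissible if and only if
\begin{equation}\label{eq:class}
 f(\lambda)=\sqrt{(\beta+\gamma\lambda)^2+\theta\lambda}\,,\qquad
 \beta>0,\quad\theta\ge0,\quad0\le\gamma\le\frac1{n+2}.
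\end{equation}
The restriction to three parameters is a multivariate phenomenon. For $p=1$,
every prior with compact support in $(0,\infty)$ gives an admissible rule of
the form \eqref{eq:rule}.

The closest earlier results that we know of concern linear rules. The constant
$1/(n+2)$ is familiar from the case $p=1$ \cite{karlin}, and Diaconis and
Ylvisaker \cite{DY} characterized conjugate priors by linearity of the
posterior mean. Nonlinear eigenvalue shrinkage has mainly been studied by
dominating particular estimators \cite{haff80,haff91} or by asymptotic
optimality \cite{LP,DGJ}. Sheena and Takemura \cite{ST} constructed an
admissible estimator of the eigenvalues themselves. Bayes rules for
non-conjugate priors are normally computed by simulation; see
\cite{YB,BSS}, and \cite{YXWB} for recent work on equivariant Bayes rules. To
our knowledge, neither the classification \eqref{eq:class} nor the closed-form
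posterior mean \eqref{eq:postmean} below has appeared before.

The prior is defined in section \ref{sec:prior}, and its posterior mean is
shown to be admissible in section \ref{sec:mean}. Section \ref{sec:improve}
gives necessary conditions for admissibility of a general covariance estimator.
We prove \eqref{eq:class} in section \ref{sec:class} and return to the MAP
estimators in section \ref{sec:map}.

\section{The Bessel Inverse Wishart Distribution}\label{sec:prior}

Write $|A|$ for the determinant, $\etr A=\exp(\tr A)$, and $d=(p+1)/2$. The
geometric mean of two positive definite matrices is
\[
 A\gm B=A^{1/2}\big(A^{-1/2}BA^{-1/2}\big)^{1/2}A^{1/2}.
\]
It equals $(AB)^{1/2}$ when $A$ and $B$ commute, it is at most $(A+B)/2$, and
$(TAT^\top)\gm(TBT^\top)=T(A\gm B)T^\top$ for invertible $T$
\cite[Chapter 4]{bhatia}.

The Bessel function of matrix argument \cite{herz,constantine} is
\[
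 \Bes(k;Y)=\sum_{j=0}^\infty\frac1{j!}\sum_{\kappa\vdash j}
 \frac{C_\kappa(Y)}{(k)_\kappa},\qquad
 (k)_\kappa=\prod_{i=1}^p\prod_{l=0}^{\kappa_i-1}\Big(k-\frac{i-1}2+l\Big),
\]
where $k>d-1$ and $\kappa$ runs over partitions with at most $p$ parts. The
zonal polynomial $C_\kappa(Y)$ is a polynomial in the traces $\tr Y^l$,
homogeneous of degree $j$ in $Y$, and
$\sum_{\kappa\vdash j}C_\kappa(Y)=(\tr Y)^j$. It is non-negative when the
eigenvalues of $Y$ are non-negative \cite[Chapter 7]{muirhead}. For such $Y$,
the function $\Bes(k;Y)$ is therefore at least 1 and non-increasing in $k$.
This applies to $Y=(\Delta U)^2$ when $\Delta$ is symmetric and $U$ is positive
definite.

\begin{definition}
Let $\Psi_1,\Psi_2$ be positive definite, $m>p-1$ and $k\ge m/2$. The Bessel
inverse Wishart distribution with parameters $(\Psi_1,\Psi_2,m,k)$ has density
proportional to
\begin{equation}\label{eq:prior}
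 \frac{\etr\big(-\tfrac14(\Psi_1+\Psi_2)\Sigma^{-1}\big)}{|\Sigma|^{(m+p+1)/2}}\;
 \Bes\Big(k;\tfrac1{64}\big((\Psi_2-\Psi_1)\Sigma^{-1}\big)^2\Big)
\end{equation}
on the positive definite matrices.
\end{definition}

For $\Psi_1=\Psi_2$ this is an inverse Wishart distribution. In general, the
density of $U=\Sigma^{-1}/2$ is proportional to
\begin{equation}\label{eq:priorU}
 |U|^{m/2-d}\etr\big(-\tfrac12(\Psi_1+\Psi_2)U\big)\,
 \Bes\big(k;(\Delta U)^2\big),\qquad\Delta=\tfrac14(\Psi_2-\Psi_1).
\end{equation}
This function is largest when $k=m/2$, so the next theorem shows that it is
integrable.

\begin{theorem}\label{thm:integral}
Let $A$ and $B$ be positive definite, and put
\[
 C=\tfrac12(A+B),\qquad\Delta=\tfrac14(B-A),\qquad Z=\tfrac12(C+A\gm B).
\]
Let $x_1,\dots,x_p$ be the eigenvalues of $Z^{-1}\Delta$, and let
\[
 g(U)=|U|^{k-d}\etr(-CU)\,\Bes\big(k;(\Delta U)^2\big).
\]
If $k>d-1$, then
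\begin{equation}\label{eq:mass}
 \int_{U>0}g(U)\,dU=\frac{\Gamma_p(k)\,|Z|^{-k}}{\prod_{i\le j}(1-x_ix_j)},
\end{equation}
where $\Gamma_p$ is the multivariate gamma function. If $k>d$, then also
\begin{equation}\label{eq:inverse}
 \int_{U>0}U^{-1}g(U)\,dU=\frac{A\gm B}{k-d}\int_{U>0}g(U)\,dU.
\end{equation}
\end{theorem}

For $p=1$ these are classical Laplace transforms of Bessel functions
\cite[Section XIII.3]{feller}. Formula \eqref{eq:mass} is closely related to
the Hille--Hardy formula for Laguerre polynomials of matrix argument (see
\cite{herz,FK}), and we do not claim it as new. Our main interest is in
\eqref{eq:inverse}.

The proof uses two known formulas. The first is due to Constantine
\cite{constantine}; see \cite[Theorem 7.2.7]{muirhead}. For $Y>0$, symmetric
$V$ and $k>d-1$,
\begin{equation}\label{eq:const}
 \int_{U>0}\etr(-YU)|U|^{k-d}C_\kappa(UV)\,dU
 =(k)_\kappa\Gamma_p(k)|Y|^{-k}C_\kappa(VY^{-1}).
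\end{equation}
The second is the multivariate Lagrange inversion formula \cite{good}. Let $h$
and the vector field $\psi$ be analytic near a point $C$ of a Euclidean space,
and let $Z_t$ be the solution of $Z_t+t\psi(Z_t)=C$ near $C$. For small $t$,
\begin{equation}\label{eq:lagrange}
 \frac{h(Z_t)}{\det(I+t\psi'(Z_t))}=\sum_{j=0}^\infty t^jT_j[h],\qquad
 T_j[h]=\sum_{|\alpha|=j}\frac{(-\partial)^\alpha(h\psi^\alpha)(C)}{\alpha!},
\end{equation}
where $\alpha$ is a multi-index.

\medskip\noindent\emph{Proof}
On the symmetric matrices we use gradients and orthonormal coordinates for the
inner product $\tr(UV)$. Put $\psi(Y)=\Delta Y^{-1}\Delta$,
$h_0(Y)=|Y|^{-k}$ and
\[
 G_j(U,V)=\frac{|U|^{k-d}}{\Gamma_p(k)\,j!}
 \sum_{\kappa\vdash j}\frac{C_\kappa(UV)}{(k)_\kappa}.
\]
Then $g(U)=\Gamma_p(k)\etr(-CU)\sum_jG_j(U,\Delta U\Delta)$.

We begin with a substitution rule. Suppose that $H(U,V)$ is a homogeneous
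polynomial of degree $j$ in $V$, and that its Laplace transform in $U$
converges absolutely for $Y>0$ and equals $h(Y)(\tr VY^{-1})^j/j!$. Expand
\[
 H(U,\Delta U'\Delta)=\sum_{|\alpha|=j}(U')^\alpha H_\alpha(U).
\]
Since $\tr(\Delta U'\Delta Y^{-1})=\tr(U'\psi(Y))$, the transform of $H_\alpha$
is $h\psi^\alpha/\alpha!$. Multiplication by $U^\alpha$ acts on transforms as
$(-\partial)^\alpha$. Hence
\begin{equation}\label{eq:subst}
 \int_{U>0}\etr(-CU)H(U,\Delta U\Delta)\,dU=T_j[h].
\end{equation}

By \eqref{eq:const}, this rule applies to $G_j$ with $h=h_0$. Differentiating
in $V$ shows that it applies to $\Delta(\nabla_VG_j)\Delta$, with degree $j-1$
and $h=\psi h_0$. If $k>d$, then $G_j$ vanishes on the boundary of the cone,
and $\nabla_UG_j$ is a polynomial times the locally integrable function
$|U|^{k-d-1}$. Integration by parts then shows that the rule applies to
$\nabla_UG_j$, with degree $j$ and $h=Yh_0$.

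At $V=\Delta U\Delta$ we have, for every $l\ge1$,
\[
 \nabla_U\tr(UV)^l=l\,\Delta(U\Delta)^{2l-1}
 =\Delta\big(\nabla_V\tr(UV)^l\big)\Delta.
\]
So at such points the derivation $\nabla_U-\Delta(\nabla_V\,\cdot\,)\Delta$
annihilates every $C_\kappa(UV)$. Only the determinant contributes, and
\[
 \nabla_UG_j-\Delta(\nabla_VG_j)\Delta=(k-d)U^{-1}G_j
 \qquad\text{at }V=\Delta U\Delta.
\]
Now apply \eqref{eq:subst} and \eqref{eq:lagrange}. With
$J_t=\det(I+t\psi'(Z_t))$, we get for small $t$
\begin{align}
 \sum_jt^j\int\etr(-CU)\,G_j(U,\Delta U\Delta)\,dU
 &=\frac{|Z_t|^{-k}}{J_t},\label{eq:series1}\\
 \sum_jt^j\int\etr(-CU)\,U^{-1}G_j(U,\Delta U\Delta)\,dU
 &=\frac{Z_t-t\psi(Z_t)}{k-d}\cdot\frac{|Z_t|^{-k}}{J_t},\label{eq:series2}
\end{align}
the second formula requiring $k>d$.

It remains to evaluate these at $t=1$. As $C\pm2\Delta$ are positive definite,
the eigenvalues $r_i$ of $R=C^{-1/2}\Delta C^{-1/2}$ lie in
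$(-\frac12,\frac12)$. The equation $Z_t+t\Delta Z_t^{-1}\Delta=C$, studied in
\cite{AMT}, is solved by
\[
 Z_t=\tfrac12C^{1/2}\big(I+(I-4tR^2)^{1/2}\big)C^{1/2}.
\]
The eigenvalues of $Z_t^{-1}\Delta$ are
$x_i(t)=2r_i/(1+(1-4tr_i^2)^{1/2})$, and $|x_i(t)|<1$ for complex $|t|\le1$.
The derivative $\psi'(Y)$ is the map
$H\mapsto-\Delta Y^{-1}HY^{-1}\Delta$ on symmetric matrices, so
\[
 J_t=\prod_{i\le j}\big(1-t\,x_i(t)x_j(t)\big).
\]
Thus the right-hand sides of \eqref{eq:series1} and \eqref{eq:series2} are
analytic in a neighbourhood of the closed unit disc, and both identities hold
at $t=1$. The integrands are non-negative, respectively positive semi-definite,
so sums and integrals may be interchanged. Finally,
\[
 Z_1-\psi(Z_1)=2Z_1-C=C^{1/2}\big((I-2R)\gm(I+2R)\big)C^{1/2}=A\gm B,
\]
and in particular $Z_1=Z$.\qed

\section{Posterior Mean Estimation}\label{sec:mean}

In terms of $U=\Sigma^{-1}/2$, the likelihood is proportional to
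$|U|^{n/2}\etr(-WU)$. Take the prior \eqref{eq:prior} with $k=(m+n)/2$. By
\eqref{eq:priorU}, the posterior density of $U$ is proportional to the function
$g$ of theorem \ref{thm:integral}, with $A=W+\Psi_1$ and $B=W+\Psi_2$. If
$n+m>p+1$, then \eqref{eq:inverse} gives
\begin{equation}\label{eq:postmean}
 E[\Sigma\mid X]=\frac{(W+\Psi_1)\gm(W+\Psi_2)}{n+m-p-1}.
\end{equation}
Note that the index $k$ of the prior is matched to the sample size.

\begin{theorem}\label{thm:geometric}
Let $\Psi_1,\Psi_2$ be positive definite and $\nu>0$. For all $n,p\ge1$, the
estimator $\delta_\nu=\nu^{-1}(W+\Psi_1)\gm(W+\Psi_2)$ is admissible if and
only if $\nu\ge n+2$.
\end{theorem}

\noindent\emph{Proof}
First let $\nu=n+2+\epsilon$ with $\epsilon>0$. By \eqref{eq:postmean},
$\delta_\nu$ is the posterior mean for $m=p+3+\epsilon$. Let $\pi_\epsilon$ be
the corresponding unnormalized density \eqref{eq:priorU}. Choose $\eta>0$ with
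$\Psi_i>\eta I$ for $i=1,2$. With $K$ denoting constants independent of
$\epsilon$, we have
\[
 1+\tr\Sigma^2\le K|U|^{-2}\etr(\eta U).
\]
We may also bound $\Bes(k;\cdot)$ by $\Bes(k';\cdot)$, where
$k'=m/2-2=d-1+\epsilon/2$. Formula \eqref{eq:mass}, with index $k'$ and
matrices $\Psi_i-\eta I$, now shows that
$\int(1+\tr\Sigma^2)\pi_\epsilon\,dU$ is finite. Since $\Gamma_p$ has a simple
pole at $d-1$, it also shows that
\begin{equation}\label{eq:moment}
 \int(1+\tr\Sigma^2)\,\pi_\epsilon\,dU\le K/\epsilon,\qquad0<\epsilon\le1.
\end{equation}
The inequality $A\gm B\le(A+B)/2$ gives
$E_\Sigma\tr\delta_\nu^2\le K(1+\tr\Sigma^2)$, so the Bayes risk is finite. The
Bayes rule is unique almost everywhere, and hence admissible.

For $\nu=n+2$ we use Blyth's method \cite{blyth}. Suppose that $\delta'$
dominates $\delta_{n+2}$, and put $\delta''=(\delta'+\delta_{n+2})/2$. All the
sampling distributions are equivalent, so by strict convexity
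\[
 D(\Sigma)=\cR(\Sigma,\delta_{n+2})-\cR(\Sigma,\delta'')>0
 \qquad\text{for every }\Sigma.
\]
As $\delta_{n+2+\epsilon}$ is the Bayes rule for $\pi_\epsilon$, we obtain from
\eqref{eq:moment} that
\[
 \int D\,\pi_\epsilon\,dU
 \le\int E_\Sigma\tr(\delta_{n+2}-\delta_{n+2+\epsilon})^2\,\pi_\epsilon\,dU
 \le K\epsilon.
\]
But $\pi_\epsilon$ has a strictly positive pointwise limit as $\epsilon\to0$,
and this contradicts Fatou's lemma.

Finally let $\nu<n+2$, and put $\epsilon=1/\nu-1/(n+2)$. The geometric mean is
monotone in both arguments \cite{bhatia}, so $\delta_\nu\ge W/\nu$ and
$\tr(\delta_\nu W)\ge\nu^{-1}\tr W^2$. Moreover,
\[
 E_\Sigma\tr W^2=n(n+1)\tr\Sigma^2+n(\tr\Sigma)^2
 \ge(n+2)E_\Sigma\tr(\Sigma W).
\]
Expanding the square gives
\[
 \cR(\Sigma,\delta_\nu-\epsilon W)-\cR(\Sigma,\delta_\nu)
 \le-\epsilon^2E_\Sigma\tr W^2<0.
\]
Thus $\delta_\nu$ is inadmissible.\qed

\medskip
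We also need the limit in which $\nu$ and one of the scale matrices tend to
infinity.

\begin{theorem}\label{thm:root}
If $f(\lambda)=c\sqrt{\lambda+s}$ with $c,s>0$, then $\hat\Sigma_f$ is the
posterior mean for a proper prior and has finite Bayes risk. In particular, it
is admissible.
\end{theorem}

\noindent\emph{Proof}
The first assertion is preserved by congruence, so we take $\Psi=I$. For $\nu$
with $c^2\nu^2>s$, let $\mu_\nu$ be the probability measure with density
proportional to $g$, where $A=sI$, $B=c^2\nu^2I$ and $k=d+\nu/2$. Put
\[
 \ell_\nu(Y)=\int\etr(-YU)\,d\mu_\nu,\qquad
 f_\nu(\lambda)=\sqrt{(\lambda+s)(c^2+\lambda/\nu^2)}.
\]
For symmetric $Y>-sI$, formula \eqref{eq:inverse} says that
\begin{equation}\label{eq:limitmean}
 \int\tfrac12U^{-1}\etr(-YU)\,d\mu_\nu=f_\nu(Y)\,\ell_\nu(Y).
\end{equation}
If $Y$ has eigenvalues $\lambda_i$, then by \eqref{eq:mass}
\[
 \ell_\nu(Y)=\prod_i\Big(\frac{z(0)}{z(\lambda_i)}\Big)^k
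 \prod_{i\le j}\frac{1-x(0)^2}{1-x(\lambda_i)x(\lambda_j)},
\]
where $2z(\lambda)=\lambda+\frac12(s+c^2\nu^2)+\nu f_\nu(\lambda)$ and
$x=(c^2\nu^2-s)/(4z)$. These functions satisfy
\[
 (\log z)'=\frac1{\nu f_\nu},\qquad1-x^2=\frac{\nu f_\nu}z.
\]

Since $k/\nu\to1/2$ and $f_\nu\to f$ uniformly on $[-s/2,0]$, it follows that
$\ell_\nu(-sI/2)$ stays bounded as $\nu\to\infty$. That is, $\tr U$ has a
uniformly bounded exponential moment.

For $Y\ge0$ the second product is at most 1, because $x$ is positive and
decreasing. If $\nu\ge\nu_0$ and $\lambda\ge0$, then
$f_\nu(\lambda)\le f_{\nu_0}(\lambda)\le(\lambda+c^2\nu_0^2)/\nu_0$. Therefore
\[
 \ell_\nu(Y)\le\prod_i\exp\Big(-\int_0^{\lambda_i}\frac{d\lambda}{2f_\nu}\Big)
 \le\Big|I+\frac Y{c^2\nu_0^2}\Big|^{-\nu_0/2}.
\]
For any $a>d-1$, choosing $\nu_0$ large enough now shows that
\[
 \int|U|^{-a}d\mu_\nu=\frac1{\Gamma_p(a)}\int_{Y>0}|Y|^{a-d}\ell_\nu(Y)\,dY
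\]
stays bounded as $\nu\to\infty$. As $\|U^{-1}\|\le(\tr U)^{p-1}/|U|$, so does
every moment of $U^{-1}$.

Hence a subsequence of $\mu_\nu$ converges weakly to a probability measure
$\mu$ on the positive definite matrices, under which $U^{-1}$ has all moments.
By uniform integrability, \eqref{eq:limitmean} holds for $\mu$ and $f$ when
$Y\ge0$. The prior proportional to $|U|^{-n/2}\mu(dU)$ has the required
properties.\qed

\section{Necessary conditions for admissibility}\label{sec:improve}

In this section $F(X)$ is any continuous estimator with positive definite
values. We perturb it in directions for which the change in risk has an
unbiased estimate, in the manner of Stein \cite{stein81} and Haff
\cite{haff80}.

Let $\phi:\mathbb R^{p\times n}\to\mathbb R^{p\times n}$ be continuously
differentiable with compact support. Define
\[
 (D\phi)_{ij}=\sum_{a=1}^n\frac{\partial\phi_{ia}}{\partial X_{ja}},\qquad
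 G_\phi=\frac{D\phi+(D\phi)^\top}2,\qquad
 \cL\phi=\tr(FG_\phi)-\tr(X^\top\phi).
\]
Gaussian integration by parts gives
$E_\Sigma\tr(\Sigma G_\phi)=E_\Sigma\tr(X^\top\phi)$. Consequently
\begin{equation}\label{eq:sure}
 \cR(\Sigma,F+\epsilon G_\phi)=\cR(\Sigma,F)
 +E_\Sigma\big[2\epsilon\,\cL\phi+\epsilon^2\tr G_\phi^2\big].
\end{equation}
For small $\epsilon$ the perturbed estimator is again positive definite.

The next result is a version of the principle that admissible rules are limits
of Bayes rules \cite{stein55,brown}. Let
$\cE=\frac12\sum_{i,a}X_{ia}\,\partial/\partial X_{ia}$.

\begin{theorem}\label{thm:measure}
If $F$ is admissible, there is a non-zero positive Radon measure $M$ on
$\mathbb R^{p\times n}$, invariant under $X\mapsto XO$ for orthogonal $O$, such
that
\begin{equation}\label{eq:adjoint}
 \int\cL\phi\,dM=0\qquad\text{for all }\phi,
\end{equation}
and, in the sense of distributions,
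\begin{equation}\label{eq:cm}
 (-1)^j\cE(\cE-1)\cdots(\cE-j+1)M\ge0,\qquad j=1,2,\dots
\end{equation}
Moreover, \eqref{eq:adjoint} implies that $M$ gives no mass to the zero set of
any non-zero polynomial.
\end{theorem}

If $M$ has a smooth density on an open cone, \eqref{eq:cm} says that this
density, evaluated at $\sqrt sX$, is a completely monotone function of $s>0$.

\medskip\noindent\emph{Proof}
Let $P_\Sigma$ be the law of $X$, and let $B_t$ be the centred ball of radius
$t$. The density of $P_\Sigma$ decreases along rays, so
\[
 P_\Sigma(B_t)\le t^{np}P_\Sigma(B_1),\qquad t\ge1.
\]
Fix a continuous function $\chi\ge1_{B_1}$ with compact support. Let
$\mathcal M$ be the vague closure of the convex hull of the measures
$P_\Sigma/E_\Sigma\chi$. The bound above makes $\mathcal M$ compact. Its
members satisfy $\int\chi\,dM=1$. They also inherit the invariance and
\eqref{eq:cm} from the normal densities.

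Suppose that no member satisfies \eqref{eq:adjoint}. By compactness, there are
finitely many $\phi_l$ such that the vector $(\int\cL\phi_l\,dM)_l$ is non-zero
for all $M\in\mathcal M$. These vectors form a compact convex set. Separating
it from the origin gives a linear combination $\phi$ with
$\int\cL\phi\,dM\le-1$ on $\mathcal M$. Also $\int\tr G_\phi^2\,dM\le K$ on
$\mathcal M$ for some $K$. For $0<\epsilon<1/K$, the last term of
\eqref{eq:sure} is then at most $-\epsilon E_\Sigma\chi<0$ for every $\Sigma$.
An admissible estimator has finite risk somewhere, so this is a contradiction.

For the last assertion, let $Q$ be a polynomial. Choose smooth compactly
supported functions $\eta$ on $\mathbb R$, with $\eta'(0)=1$, and $\zeta\ge0$
on $\mathbb R^{p\times n}$. Insert
$\phi=\epsilon\,\eta(Q/\epsilon)\,\zeta\,\nabla Q$ in \eqref{eq:adjoint} and
let $\epsilon\to0$. Bounded convergence gives
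\[
 \int_{\{Q=0\}}\zeta\,\tr\big((\nabla Q)^\top F\,\nabla Q\big)\,dM=0.
\]
Since $F$ is positive definite, $M\{Q=0,\nabla Q\ne0\}=0$. If $Q$ is not
constant, its remaining zeros are zeros of a non-zero partial derivative of
$Q$. Induction on the degree completes the proof.\qed

\medskip
For smooth estimators the improvement can often be written down. Define
\[
 v=-F^{-1}(X+\nabla\!\cdot\!F),\qquad
 (\nabla\!\cdot\!F)_{ia}=\sum_j\frac{\partial F_{ij}}{\partial X_{ja}}.
\]
Number the entries of $X$ by a single index $l$. With $u=F\phi$, the product
rule gives
\begin{equation}\label{eq:div}
 \cL\phi=\sum_l(\partial_l+v_l)u_l.
\end{equation}
The following is an analogue of the fact that admissible estimators of a normal
mean are gradients \cite{brown}.

\begin{theorem}\label{thm:curl}
Suppose that $F$ has finite risk, and that on some open set it is smooth and
positive definite, with $\omega=\partial_1v_2-\partial_2v_1\ne0$ for some
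numbering of the entries. Let $\chi\not\equiv0$ be smooth with compact support
in that set. Put $w=-\chi^4/\omega$ and
\[
 u_1=(\partial_2+v_2)w,\qquad u_2=-(\partial_1+v_1)w,\qquad
 u_l=0\quad(l>2),
\]
and let $\phi=F^{-1}u$, extended by zero. For all small $\epsilon>0$, the
estimator $F+\epsilon G_\phi$ has strictly smaller risk than $F$ at every
$\Sigma$.
\end{theorem}

\noindent\emph{Proof}
By \eqref{eq:div}, $\cL\phi$ is the commutator of $\partial_1+v_1$ and
$\partial_2+v_2$ applied to $w$. Hence $\cL\phi=\omega w=-\chi^4$. The matrix
$G_\phi$ involves at most two derivatives of $\chi^4$, so
$\tr G_\phi^2\le K\chi^4$. The integrand in \eqref{eq:sure} is therefore at
most $-(2\epsilon-K\epsilon^2)\chi^4$.\qed

\section{Admissible regularization: Floor and shrinkage}\label{sec:class}

We now apply theorem \ref{thm:measure} to the estimators \eqref{eq:rule}.
Condition \eqref{eq:adjoint} gives one differential equation for each
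eigenvalue. As soon as there are two non-zero eigenvalues, these equations are
compatible only for very special $f$.

\begin{theorem}\label{thm:main}
Let $n,p\ge2$, let $\Psi$ be positive definite, and let
$f:[0,\infty)\to(0,\infty)$ be continuous. Then $\hat\Sigma_f$ is admissible
under quadratic loss if and only if
\[
 f(\lambda)^2=(\beta+\gamma\lambda)^2+\theta\lambda
\]
for some $\beta>0$, $\theta\ge0$ and $0\le\gamma\le1/(n+2)$.
\end{theorem}

\noindent\emph{Proof}
Suppose first that $\hat\Sigma_f$ is admissible, and let $M$ be given by
theorem \ref{thm:measure}. For invertible $T$, the substitution
\[
 (X,F,\phi)\mapsto\big(TX,\;TFT^\top,\;(T^\top)^{-1}\phi\big)
\]
preserves $\cL\phi$ and $\cE$. In drawing conclusions from \eqref{eq:adjoint}
and \eqref{eq:cm}, we may therefore take $\Psi=I$. After averaging over
orthogonal $T$, we may also take $M$ invariant under orthogonal matrices acting
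on either side of $X$.

\medskip\noindent\emph{Step 1: the equations for the eigenvalues.}
Put $r=\min(n,p)\ge2$. Let $\Omega$ be the set of $X$ for which $W$ has $r$
distinct positive eigenvalues, so that these lie in
\[
 \Lambda=\{\lambda_1>\dots>\lambda_r>0\}.
\]
Set $\lambda_j=0$ for $r<j\le p$. The complement of $\Omega$ is the zero set of
a non-zero polynomial, so $M$ is concentrated on $\Omega$. The image of
Lebesgue measure on $\Lambda$ has density proportional to
\[
 J(\lambda)=\prod_{i\le r}\lambda_i^{(|n-p|-1)/2}
 \prod_{i<j\le r}(\lambda_i-\lambda_j).
\]
Write the image of $M$ as $J\mu$, where $\mu$ is a non-zero Radon measure on
$\Lambda$. As shown in \ref{app}, \eqref{eq:adjoint} implies the distributional
equations
\begin{equation}\label{eq:eigen}
 2\,\partial_i\big(f(\lambda_i)\mu\big)
 =-\Big(1+\sum_{j\le p,\;j\ne i}D_{ij}\Big)\mu,\qquad
 D_{ij}=\frac{f(\lambda_i)-f(\lambda_j)}{\lambda_i-\lambda_j},
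\end{equation}
for $i=1,\dots,r$.

The $i$th equation only differentiates in $\lambda_i$. By uniform
approximation, it may be multiplied by a continuous function of the other
variables. So the measure $\rho=\mu\prod_{j\le r}f(\lambda_j)$ satisfies
\[
 \partial_i\rho=a_i\rho,\qquad
 a_i=-\frac{1+\sum_{j\ne i}D_{ij}}{2f(\lambda_i)},
\]
with continuous coefficients $a_i$. Since its gradient is a measure, $\rho$ is
a function of locally bounded variation, and thus lies in
$L^{r/(r-1)}_{\rm loc}$. Repeated use of the equation and the Sobolev embedding
shows that $\rho$ is continuous, and then that it is continuously
differentiable. Along segments it solves a linear differential equation. As
$\Lambda$ is convex and $\rho\not\equiv0$, it is everywhere positive. We
conclude that $\sum_ia_i\,d\lambda_i=d\log\rho$ is exact.

\medskip\noindent\emph{Step 2: $f^2$ is a polynomial of degree at most two.}
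Write $(x,y)=(\lambda_1,\lambda_2)$, and fix the other eigenvalues, which may
be taken arbitrarily small. Terms of $a_1$ that depend only on $x$, and terms
of $a_2$ that depend only on $y$, give exact forms. The form $(dx-dy)/(x-y)$ is
exact too. Removing these from $-2\,d\log\rho$ shows that $P\,dx+Q\,dy$ is
exact, where
\[
 P(x,y)=-\frac{f(y)}{f(x)(x-y)},\qquad Q(x,y)=\frac{f(x)}{f(y)(x-y)}.
\]
Hence, for $0<y_0<y_1<x_0<x$,
\[
 \int_{y_0}^{y_1}\big(Q(x,y)-Q(x_0,y)\big)\,dy
 =\int_{x_0}^x\big(P(u,y_1)-P(u,y_0)\big)\,du.
\]
The right-hand side is continuously differentiable in $x$, and
$\int_{y_0}^{y_1}Q(x,y)\,dy$ is $f(x)$ times a smooth positive function. So $f$
is continuously differentiable on $(0,\infty)$.

We may now write $\partial_yP=\partial_xQ$. With $h=f^2$, multiplication by
$f(x)f(y)(x-y)^2$ turns this into
\begin{equation}\label{eq:trapezoid}
 h(x)-h(y)=\tfrac12(x-y)\big(h'(x)+h'(y)\big),\qquad x>y>0.
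\end{equation}
For fixed $y$ this is a linear differential equation in $x$, with general
solution $h(y)+h'(y)(x-y)+c(x-y)^2$. Thus $h$ is a polynomial of degree at most
two on every $(y,\infty)$, and hence on $[0,\infty)$.

\medskip\noindent\emph{Step 3: the roots of $f^2$ are real.}
Suppose that $h$ has two non-real roots. Then $f=\sqrt h$ is positive and real
analytic on all of $\mathbb R$. By \eqref{eq:eigen}, the positive function
$\mu$ satisfies
\begin{equation}\label{eq:logmu}
 d\log\mu=-\sum_{i\le r}
 \frac{1+2f'(\lambda_i)+\sum_{j\ne i}D_{ij}}{2f(\lambda_i)}\,d\lambda_i.
\end{equation}
The form on the right is real analytic on $\mathbb R^r$. It is closed on
$\Lambda$, and therefore everywhere. So $\mu$ extends to a positive real
analytic function on $\mathbb R^r$.

By invariance, the density of $M$ on $\Omega$ is a constant multiple of
$\mu(\lambda(X))$. By \eqref{eq:cm}, $s\mapsto\mu(s\lambda)$ is completely
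monotone on $(0,\infty)$ for every $\lambda\in\Lambda$. Passing to the limit,
so is $\mu_0(s)=\mu(s,\dots,s)$. By Bernstein's theorem, $\mu_0$ is the Laplace
transform of a positive measure on $[0,\infty)$. If the abscissa of convergence
of such a transform is finite, it is a singular point
\cite[Chapter II, Theorem 5b]{widder}. As $\mu_0$ is analytic on the whole real
line, it must be entire. Hence $\mu_0'/\mu_0$ is meromorphic on $\mathbb C$.

On the other hand, \eqref{eq:logmu} gives
\[
 -\frac2r\,\frac{\mu_0'(s)}{\mu_0(s)}
 =\frac{(r+1)h'(s)}{2h(s)}+\frac{p-r}s
 +\Big(1-\frac{(p-r)f(0)}s\Big)\frac1{\sqrt{h(s)}}.
\]
This would make $\sqrt h$ meromorphic on $\mathbb C$, which is impossible
because $h$ has simple zeros.

Thus any roots of $h$ are real, and they are negative because $h>0$ on
$[0,\infty)$. Equivalently,
$h(\lambda)=(\beta+\gamma\lambda)^2+\theta\lambda$ with $\beta>0$ and
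$\gamma,\theta\ge0$.

\medskip\noindent\emph{Step 4: the remaining candidates.}
We return to a general $\Psi$, and let $f^2$ be any such polynomial. If
$\gamma>0$, then $f(\lambda)^2=\gamma^2(\lambda+s)(\lambda+t)$ with $s,t>0$,
and
\[
 \hat\Sigma_f=\gamma\,(W+s\Psi)\gm(W+t\Psi).
\]
By theorem \ref{thm:geometric}, this is admissible exactly when
$\gamma\le1/(n+2)$. If $\gamma=0$ and $\theta>0$, the estimator is admissible
by theorem \ref{thm:root}. If $\gamma=\theta=0$, it is the constant
$\beta\Psi$. Up to null sets, this is the only estimator with zero risk at
$\Sigma=\beta\Psi$, so it is admissible too.\qed

\medskip
In the terminology of \cite{NS}, $\beta\Psi$ is the matrix floor and $n\gamma$
is the shrinkage. Once these have been chosen, only $\theta$ remains free. Every
admissible $f$ is concave and lies on or above the line $\beta+\gamma\lambda$.

\medskip\noindent\emph{Remark.}
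Steps 1--3 use admissibility only through the measure $M$. If $\hat\Sigma_f$ is
the posterior mean under any proper prior, then the marginal law of $X$
satisfies \eqref{eq:adjoint} and \eqref{eq:cm}. So for $n,p\ge2$, the geometric
means of two linear functions are also the only posterior means of the form
\eqref{eq:rule}.

\section{Application to MAP estimators}\label{sec:map}

The power inverse Wishart MAP with parameters $(\Psi,m,q)$, where $m\ge p$ and
$q$ is a positive integer, has the form \eqref{eq:rule}. By \cite{NS}, its
regularization function $f=f_q$ is the positive solution of
\begin{equation}\label{eq:map}
 \lambda=Nf-qf^{1-q},\qquad N=n+p+qm+1.
\end{equation}
Besides quadratic loss, we consider Stein's loss
$\tr(\hat\Sigma\Sigma^{-1})-\log|\hat\Sigma\Sigma^{-1}|-p$.

\begin{theorem}\label{thm:map}
Let $n,p\ge2$. Whatever the values of $\Psi$ and $m$, the power inverse Wishart
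MAP is admissible under quadratic loss if and only if $q=1$. For $q\ge2$ it is
also inadmissible under Stein's loss.
\end{theorem}

\noindent\emph{Proof}
We have $f_1(\lambda)=(\lambda+1)/N$ with $N\ge n+2$. For $q\ge2$, the
right-hand side of \eqref{eq:map} is increasing and strictly concave in $f$, so
$f_q$ is strictly convex. The first assertion follows from theorem
\ref{thm:main}.

Stein's loss is invariant under congruence, so for the second assertion we take
$\Psi=I$ and $F=f_q(W)$. Perturb $F$ in the direction
$G=(\phi X^\top+X\phi^\top)/2$. Integration by parts gives
$E_\Sigma\tr(\Sigma^{-1}G)=E_\Sigma\operatorname{div}\phi$. The change in risk
is therefore
\[
 \epsilon\,E_\Sigma\big[\operatorname{div}\phi-\tr(X^\top F^{-1}\phi)\big]
 +O(\epsilon^2)\,P_\Sigma(\operatorname{supp}\phi),
\]
uniformly in $\Sigma$. If $F$ were admissible, the separation argument of
theorem \ref{thm:measure} would give a non-zero $M$ that satisfies
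\eqref{eq:cm} and $\nabla M=-F^{-1}XM$. Such an $M$ has density proportional to
$\exp(-\frac12\tr\Phi(W))$, where $\Phi'=1/f_q$. Restricting to a ray of rank
one matrices shows that $e^{-\Phi/2}$ is completely monotone on $(0,\infty)$.

For $q\ge2$, equation \eqref{eq:map} defines $f_q$ as a positive analytic
function on all of $\mathbb R$. As in step 3 above, $e^{-\Phi/2}$ is then
entire, and $u=1/f_q$ is meromorphic on $\mathbb C$. Being algebraic, $u$ is
rational. But $\lambda=(N-qu^q)/u$, and comparing degrees of rational maps
gives $1=q\deg u$, a contradiction.\qed

\medskip
Under quadratic loss, theorem \ref{thm:curl} makes the improvement explicit.
For $F=f(W)$ with $f$ smooth, differentiation in an eigenbasis shows that on
$\Omega$ the form $\sum_lv_l\,dX_l$ equals the right-hand side of
\eqref{eq:logmu}. By step 2, it is closed only if $f^2$ is a polynomial. For
$q\ge2$ this fails, since the continuation of $f_q$ tends to zero as
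$\lambda\to-\infty$. A general $\Psi$ is handled by the substitution in the
proof of theorem \ref{thm:main}.

Theorem \ref{thm:main} also excludes other familiar rules when their tuning
constants are fixed. Among them are the hard floor $\max(\beta,\lambda/n)$, the
nuclear norm regularized estimator of Chi and Lange \cite{CL}, and the inverse
of the ridge precision estimator of van Wieringen and Peeters \cite{vWP} with
zero target.

\medskip\noindent\emph{Remark.}
Theorem \ref{thm:curl} is not confined to the form \eqref{eq:rule}. Consider
shrinkage towards the average eigenvalue, $F=aW+b(\tr W)I$ with constants
$a,b>0$. Here $\nabla\!\cdot\!F=(a(p+1)+2b)X$, so $\sum_lv_l\,dX_l$ is a
non-zero multiple of
\[
 \sum_{i\le r}\frac{d\lambda_i}{a\lambda_i+b\tr W}.
\]
This form is not closed when $r\ge2$. Hence $F$ is inadmissible for $n,p\ge2$.

\medskip\noindent\emph{Remark.}
In \cite{NS} the mean is unknown. The centred data are then equivalent to $n-1$
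observations with mean zero, and our results apply with $n-1$ in place of $n$.
The inadmissibility statements carry over unchanged. The admissibility
statements then hold within the class of translation invariant estimators.

\section{Conclusion}

We have determined all admissible ways of regularizing the eigenvalues by one
fixed, positive and continuous function under quadratic loss. The inverse
Wishart rules with enough shrinkage are among them, and they can be bent in one
direction only. The resulting concave rules are as easy to compute as the MAP
estimators. Apart from the boundary case $\gamma=1/(n+2)$, which we treated as
a limit, we obtained them as proper Bayes rules with finite Bayes risk.

The classification does not cover a zero floor or hyperparameters chosen from
the data, although theorem \ref{thm:curl} can be applied to such estimators. We
have not estimated how large the uniform improvement of an inadmissible rule
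can be. The corresponding classification under Stein's loss remains open.

\appendix
\section{The equations for the eigenvalues}\label{app}

We derive \eqref{eq:eigen}. Fix $i\le r$, let $\Pi_i$ be the orthogonal
projection on the $i$th eigenvector of $W$, and take
\[
 \phi=g(\lambda)\,\Pi_iX,\qquad g\in C_c^1(\Lambda).
\]
Since $\cL\phi$ is orthogonally invariant, it suffices to evaluate it at a
diagonal $X$, with $X_{aa}=\sqrt{\lambda_a}$ for $a\le r$. Let $E_{la}$ denote
the matrix units. A unit change in $X_{la}$ changes $W$ to first order by
$\sqrt{\lambda_a}\,(E_{la}+E_{al})$ if $a\le r$, and not at all if $a>r$. First
order perturbation theory gives
\[
 d\lambda_j=(dW)_{jj}\quad(j\le r),\qquad
 d\Pi_i=\sum_{j\le p,\;j\ne i}
 \frac{(dW)_{ij}}{\lambda_i-\lambda_j}\,(E_{ij}+E_{ji}).
\]
It follows that
\[
 (D\phi)_{ii}=2\lambda_i\partial_ig+ng
 +g\sum_{j\ne i}\frac{\lambda_j}{\lambda_i-\lambda_j},\qquad
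 (D\phi)_{jj}=\frac{g\lambda_i}{\lambda_i-\lambda_j}\quad(j\ne i).
\]
Write $f_j=f(\lambda_j)$ for $j\le p$. Then
$\cL\phi=2\lambda_if_i\,\partial_ig+c_ig$, where
\[
 c_i=nf_i-\lambda_i+(p-r)f(0)
 +\sum_{j\le r,\;j\ne i}\frac{\lambda_jf_i+\lambda_if_j}{\lambda_i-\lambda_j}.
\]
So \eqref{eq:adjoint} gives $\partial_i(2\lambda_iJf_i\mu)=c_iJ\mu$. Now
\[
 \frac{\partial_i(2\lambda_iJ)}J
 =1+|n-p|+\sum_{j\le r,\;j\ne i}\frac{2\lambda_i}{\lambda_i-\lambda_j},
\]
and
\[
 \frac{\lambda_jf_i+\lambda_if_j-2\lambda_if_i}{\lambda_i-\lambda_j}
 =-f_i-\lambda_iD_{ij}.
\]
Using $n-r-|n-p|=-(p-r)$, we obtain
\[
 2\lambda_i\,\partial_i(f_i\mu)
 =-\Big(\lambda_i+\lambda_i\sum_{j\le r,\;j\ne i}D_{ij}
 +(p-r)\big(f_i-f(0)\big)\Big)\mu.
\]
Division by $\lambda_i$ gives \eqref{eq:eigen}.

\end{document}
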